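# Multi-Target Tracking from Intensity Images: The Price of the First Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural tracker trained with a squared loss on images of target positions learns, at best, the posterior intensity of the targets. It is evaluated on a point set extracted from that image. We ask how much accuracy is lost by passing through the image. We compare with the Bayes-optimal estimate in the GOSPA metric of order $p$, in the worst case over posteriors in the plane. For $p=2$, k-means extraction loses an unbounded factor. A balanced variant loses a factor of exactly $\sqrt5$ in root mean square error, however many targets there are. No deterministic rule guarantees a factor below $2$, even if it also receives all posterior moments up to a fixed order, but a randomized rule guarantees $\sqrt3$. The best deterministic factor is exactly $3$ for $p=1$ and tends to $3$ as $p\to\infty$. Finally, for $p=2$ and targets of constant mean density, we bound the error of a tile-by-tile extraction by five times the Bayes risk plus explicit terms in the excess image loss, the pulse width and the tile size. This bound holds uniformly in the tracking area.

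## 1. Introduction

In multi-target tracking (MTT), noisy measurements are used to report a finite set of target positions. Reports are usually scored by the optimal sub-pattern assignment (OSPA) metric [5] or its generalized version, GOSPA [6]. The best report minimizes the posterior mean of this score [7], and is a barycenter of the posterior [8, 11].

The posterior is rarely available, so many trackers keep only its first moment, the intensity. The probability hypothesis density (PHD) filter propagates an approximation of it [3], and the cardinalized PHD filter adds the distribution of the number of targets [4]. Positions are then extracted by clustering.

The convolutional neural network (CNN) tracker of Owerko et al. [1, 2] has the same structure. It is trained on small windows to predict an image with one Gaussian pulse per target, and a transfer theorem bounds its image loss on large areas. Its experiments report the order-two OSPA of points obtained from the image by k-means. The transfer theorem does not say how this score compares with the Bayes optimum, even for a perfect network.

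The closest earlier work is by Baum, Willett and Hanebeck [9]. They observe that the intensity does not determine the optimal OSPA estimate, and they justify k-means through a surrogate loss. Quantization of a mean measure is studied in [10], and k-means with equal cluster masses is a standard problem; see [14]. Constant-factor algorithms for sparse Wasserstein barycenters are known [12, 13], but they see every input measure and may return fractional weights. We are not aware of an earlier constant-factor guarantee, or a quantitative impossibility result, for point estimates computed from the intensity alone.

This paper gives both. At order two, the best deterministic guarantee lies between $2$ and $\sqrt5\approx2.24$. We do not determine its exact value, but we do so at order one and in the limit of large order. The upper bounds combine a centroid identity with the triangle inequality, as is common in clustering [12]. The main lower bounds place targets on roads that form loops. A shift of all targets around a loop can be invisible in the intensity, and no single report is close to every shift.

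## 2. Problem Overview

We identify a finite set in $\mathbb R^2$, with repeated points allowed, with its counting measure. We write $|\mu|$ for the total mass of $\mu$. Fix an order $p\ge1$ and a cutoff $c>0$. For finite measures $\mu,\nu$, let

$$
T(\mu,\nu)=\min_\gamma\ \int|x-y|^p\,d\gamma+\frac{c^p}{2}\big(|\mu|+|\nu|-2|\gamma|\big). \tag{1}
$$

The minimum is over *plans* $\gamma$, which are measures on $\mathbb R^2\times\mathbb R^2$ with marginals at most $\mu$ and $\nu$. On point sets, $T^{1/p}$ is the GOSPA metric with its usual parameter $\alpha=2$.

A *posterior* $P$ is the law of a random set $X$ with $\mathbb E|X|<\infty$. Its intensity is $\mu_P=\mathbb EX$. The risk of a report $Y$ and the Bayes risk are

$$
R_P(Y)=\mathbb E\,T(X,Y),\qquad R_P^*=\min_YR_P(Y).
$$

The training image of [1] is $U=g_\sigma*X$, where $g_\sigma$ is a Gaussian pulse of unit mass and width $\sigma$. The squared loss is minimized by $g_\sigma*\mu_P$, which carries the same information as $\mu_P$.

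We therefore define a *readout* as a map $\mu\mapsto\hat Y(\mu)$ from intensities to point sets. Its *price* is the least $\Gamma$ such that

$$
R_P\big(\hat Y(\mu_P)\big)^{1/p}\le\Gamma\,(R_P^*)^{1/p}\quad\text{for every }P. \tag{2}
$$

Let $\Gamma_p$ be the infimum of the prices of all readouts. By scaling, it does not depend on $c$. Like k-means, a readout is not told the sensor or motion model. A rule designed for one particular model may do better.

When the number of targets is a known integer $n$ and reports have $n$ points, the $p$-th power of OSPA is $T/n$. The two metrics then give the same ratios.

When the number is random, OSPA has no finite price. To see this, take $|a-b|\ge c$, and let $X$ consist of $a$, joined with probability $1/k$ by $k$ copies of $b$. Exchanging $a$ and $b$ preserves the intensity, and both OSPA Bayes risks are at most $c^p/k$. Yet every report is at OSPA distance at least $c/2$ from $\{a\}$ or from $\{b\}$. For this reason we work with (1).

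## 3. Balanced Readouts for Multi-Target Tracking

The k-means readout, with $|\mu|$ centers, has infinite price. Place two targets at $a$. Place a third at one of two equally likely points that are $2\delta$ apart and farther than $c$ from $a$. The intensity has mass three and three atoms, so k-means returns these atoms. Its risk is $c^p$, while $R_P^*\le\delta^p$.

The failure occurs because one center may absorb any amount of mass. The *balanced readout* gives each center unit capacity:

$$
\hat Y(\mu)\in\arg\min_Y\ T(\mu,Y). \tag{3}
$$

This minimization also selects the number of targets.

**Theorem 1.** *For every $p\ge1$, the balanced readout has price at most $3$. For $p=2$ its price is exactly $\sqrt5$, however ties in (3) are broken.*

The upper bounds are proved in Appendix A, and sharpness in Appendix B. We do not claim that (3) is easy to solve exactly. For $p=2$, the same proof shows that a solution within a factor $\beta$ of the minimum has risk at most $(1+(1+\sqrt\beta)^2)R_P^*$.

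The guarantee improves if the report may be random, or if the targets lie on a line.

**Proposition 1.** *Let $p=2$. For every $\mu$ there is a random set $\hat Y$, whose law depends only on $\mu$, such that $\mathbb E\,R_P(\hat Y)\le3R_P^*$ for every $P$ with intensity $\mu$.*

**Proposition 2.** *Let $p=2$ and $c=\infty$. Suppose that targets and reports lie on a line and have the same known cardinality, and that second moments are finite. Then the best price is $\sqrt2$, and the balanced readout attains it.*

## 4. Limits of the Intensity Image

In the plane, no deterministic readout improves much on (3).

**Theorem 2.** *For every $p\ge1$,*

$$
\max\Big\{2,\ 3^{1/p},\ \Big(\frac{3^p+5}{6}\Big)^{1/p}\Big\}\ \le\ \Gamma_p\ \le\ 3. \tag{4}
$$

*In particular, $\Gamma_1=3$ and $\lim_{p\to\infty}\Gamma_p=3$, whereas $2\le\Gamma_2\le\sqrt5$. For each fixed $r$, the lower bound in (4) also holds for deterministic readouts that receive all moment measures of $X$ up to order $r$.*

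The proof is in Appendix B. With Proposition 1, the theorem shows that randomization is strictly useful at order two.

For readouts of the intensity alone, the bound $2$ already holds for a known number of independent targets. Supplying the cardinality distribution therefore does not remove it. The proof of Theorem 1 is unchanged if all reports are restricted to that cardinality, so the range $[2,\sqrt5]$ also holds for order-two OSPA with a known number of targets.

## 5. A Transferable Readout

We now allow an imperfect network, a positive pulse width and a large tracking area. Throughout this section $p=2$, and $\mathcal C_w$ is a square of side $w$.

**Assumption 1.** The targets form a point process $X$ on $\mathbb R^2$ with constant mean density $\lambda$, and $U=g_\sigma*X$.

**Assumption 2.** The network output $\Phi$ is a function of the measurements, and its loss $\mathcal L(\Phi)=w^{-2}\,\mathbb E\int_{\mathcal C_w}|\Phi-U|^2$ is finite.

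Neither assumption restricts the sensors or the dependence between targets. Let $\mathcal E=\mathcal L(\Phi)-\min\mathcal L$ be the excess loss. Let $\mathcal R^*$ be the least value of $w^{-2}\,\mathbb E\,T(X\cap\mathcal C_w,Y)$. Both minima range over all functions of the measurements.

Divide $\mathcal C_w$ into square tiles of side $B$. Apply (3) to the positive part of $\Phi$ on each tile separately, and let $\hat Y$ be the union of the results.

**Theorem 3.** *Under Assumptions 1–2, for every $w$ that is a multiple of $B$,*

$$
\frac{\mathbb E\,T(X\cap\mathcal C_w,\hat Y)}{w^2}\ \le\ 5\mathcal R^*+8\lambda\sigma^2+4c^2\sqrt{\mathcal E}+\frac{8\lambda c^2(c+\sigma)}{B}. \tag{5}
$$

The proof is in Appendix C. The three additive terms account for the pulse, the training and the tiling. Only the excess loss appears, so the bound is informative even when the irreducible image loss is large.

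If targets and measurements are jointly stationary and the network is shift-equivariant, $\mathcal E$ does not depend on $w$. For a CNN with $L$ layers and filters of width $K$, [1, Theorem 1] bounds $\mathcal L(\Phi)$ by the small-window training loss when the input window is at least $LK$ wider than the output window. Inequality (5) turns this into a guarantee on the reported positions.

## 6. Conclusions

We measured the cost of replacing a multi-target posterior by its intensity image. At order two, the best deterministic readout loses a worst-case factor between $2$ and $\sqrt5$, while k-means has no bounded guarantee. The balanced readout can be run on fixed tiles, so it transfers to large areas together with the network. The exact value of $\Gamma_2$ and the best randomized price remain open.

## Appendix A. Upper Bounds

We use four elementary properties of (1).

**(T1)** $T^{1/p}$ is a metric, and between point sets some optimal plan is an assignment. Indeed, give the plane the metric $\min(|x-y|,c)$ and add a point $\partial$ at distance $2^{-1/p}c$ from every other point. After the measures are padded with enough mass at $\partial$, $T^{1/p}$ is the Wasserstein distance on this space. Integrality follows from Birkhoff's theorem.

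**(T2)** Plans can be added and averaged. Hence $T$ is subadditive, and $T(\mu_P,Y)\le R_P(Y)$.

**(T3)** An optimal plan moves no mass farther than $c$. Deleting mass $m$ from a plan raises its cost by at most $c^pm$.

**(T4)** $T(\mu',\nu)\le T(\mu,\nu)+\frac{c^p}{2}\|\mu-\mu'\|$, where $\|\cdot\|$ is the total variation mass. To see this, thin an optimal plan by the density of $\mu\wedge\mu'$ with respect to $\mu$.

Write $\mu=\mu_P$. Both $R_P(Y)$ and $T(\mu,Y)$ are at least $\frac{c^p}2(|Y|-|\mu|)$, and both equal $\frac{c^p}2|\mu|$ at $Y=\emptyset$. Both decrease when we remove a point whose closed $c$-ball has $\mu$-mass below $1/2$. Minimizers therefore exist. They lie in a compact family $\mathcal Y_\mu$ of sets with at most $2|\mu|$ points in a disc determined by $\mu$. Minimizers and optimal plans are always selected measurably.

**Lemma 1.** *If $p=2$ and $Y^*$ is a Bayes report, then $R_P(Y)\le R_P^*+T(Y^*,Y)$ for every $Y$.*

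*Proof.* For each $X$, fix an optimal assignment to $Y^*$. Each $y^*\in Y^*$ is the conditional mean of its partner, given that it has one. Otherwise, moving $y^*$ to that mean would lower the risk.

Compose these assignments with an optimal assignment from $Y^*$ to $Y$. If $y^*$ is paired with $y$, the conditional mean property shows that the expected cost rises by
$$\mathbb P(y^*\text{ has a partner})\,|y-y^*|^2.$$
Each unpaired point of $Y^*$ or $Y$ raises the cost by at most $c^2/2$. The total increase is at most $T(Y^*,Y)$. ∎

**Upper bounds in Theorem 1.** By (3) and (T2), $T(\mu,\hat Y)\le T(\mu,Y^*)\le R_P^*$. By (T1),
$$T(Y^*,\hat Y)^{1/p}\le2(R_P^*)^{1/p}.$$
The triangle and Minkowski inequalities now give the price $3$. For $p=2$, Lemma 1 gives $R_P(\hat Y)\le5R_P^*$. ∎

**Proof of Proposition 1.** Put $Q(Y)=T(\mu,Y)$. We first show that every probability law $\pi$ on $\mathcal Y_\mu$ satisfies

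$$
\iint T\,d\pi\,d\pi\le2\int Q\,d\pi. \tag{6}
$$

An optimal plan from $\mu$ to $Y$ sends the mass at $z$ to a random destination $D\in Y\cup\{\partial\}$. Let $\xi=D-z$ if $D\neq\partial$, and $\xi=0$ otherwise. Let $m_Y$ be the unfilled mass of $Y$. Then

$$
Q(Y)=\int\mathbb E\Big[|\xi|^2+\tfrac{c^2}2\mathbf 1_{D=\partial}\Big]d\mu(z)+\tfrac{c^2}2m_Y.
$$

Pairing independent destinations for $Y$ and $Y'$ gives

$$
T(Y,Y')\le\int\mathbb E\Big[|\xi-\xi'|^2+\tfrac{c^2}2(\mathbf 1_{D=\partial}+\mathbf 1_{D'=\partial})\Big]d\mu(z)+\tfrac{c^2}2(m_Y+m_{Y'}).
$$

If $Y,Y'$ are independent with law $\pi$, then $\xi,\xi'$ are independent and identically distributed for each $z$. Thus $\mathbb E|\xi-\xi'|^2\le2\mathbb E|\xi|^2$, which proves (6).

By compactness, some $\pi$ maximizes $\iint T\,d\pi\,d\pi-4\int Q\,d\pi$. Differentiating toward the point mass at $Y^*$ gives

$$
\int T(Y^*,\cdot)\,d\pi\le2Q(Y^*)+\iint T\,d\pi\,d\pi-2\int Q\,d\pi\le2R_P^*.
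$$

Draw $\hat Y$ from $\pi$ and apply Lemma 1. ∎

**Proof of Proposition 2.** Optimal assignments on a line are monotone. Let $m$ be the vector of means of the sorted targets, and let $M=\int x^2d\mu$. Then $R_P^*=M-|m|^2$, and $R_P(y)=R_P^*+|y-m|^2$ for every sorted vector $y$.

The balanced report $\hat y$ lists the means of the consecutive unit-mass slices of $\mu$, so $|\hat y|^2\le M$. The last $j$ coordinates of $\hat y$ have at least the sum of the last $j$ coordinates of $m$, and the full sums agree. Summation by parts gives $\langle m,\hat y-m\rangle\ge0$. Hence
$$|\hat y-m|^2\le|\hat y|^2-|m|^2\le R_P^*.$$

Conversely, a readout of finite price must return $\{0,1\}$ for $\mu=\delta_0+\delta_1$, since $X$ might equal that set surely. If $X$ is instead $\{0,0\}$ or $\{1,1\}$ with equal probabilities, this report has risk $1$, while $R_P^*=1/2$. ∎

## Appendix B. Lower Bounds

### B.1 Targets on roads

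Fix $p>1$, $q\in\{2,3\}$ and $\kappa\in(1/p,1)$. Let the integer $n$ tend to infinity, and put $s=\lceil n^\kappa\rceil$ and $J=2s+2$. Choose units in which $c^p/2>3n$. For $e=0,\dots,q-1$, define the 1-Lipschitz road

$$
\rho_e(t)=\begin{cases}(0,(es+t)_+),&t\le0,\\ (t,es),&0\le t\le n,\\ (n,(es+n-t)_+),&t\ge n.\end{cases}
$$

All roads run from $(0,0)$ to $(n,0)$, and their horizontal parts are at least $s$ apart.

Let $u$ be a symmetric, nonconstant random variable with finite support in $(-\frac12,\frac12)$. Let $u_{e,k}$, $k\in\mathbb Z$, be independent copies of it. For $\theta\in[-1,1]^q$ with $\sum_e\theta_e=0$, let $P_\theta$ be the law of

$$
X_\theta=\{\rho_e(k+\theta_e+u_{e,k}):\ 0\le e<q,\ -J\le k\le n+J\}.
$$

Write $R_\theta$ for its risk.

Let $\psi(t)=|t|^p$ for $|t|\le1$, and $\psi(t)=1+p(|t|-1)$ otherwise. This function is convex, Lipschitz and at most $|t|^p$. Put $h(t)=\mathbb E\,\psi(t+u)$. Then $h$ is even and convex, and $h(t)=\mathbb E|t+u|^p\le1$ for $|t|\le\frac12$. Reporting the points $\rho_e(k+\theta_e)$ shows that

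$$
R_\theta^*\le qn\,h(0)+o(n). \tag{7}
$$

Call $v\in\theta+\mathbb Z^q$ *admissible* for $\theta$ if $\sum_ev_e=0$. This condition expresses conservation of targets at the junctions.

**Lemma 2.** *For large $n$, every report $Y$ satisfies one of the following.*

1. *$R_\theta(Y)\ge3n$ for all $\theta$.*
2. *There are sets $I_e\subset\mathbb Z$ with $|I_e|=n+O(s)$, and numbers $y_{e,k}\in[2s,n-2s]$ for $k\in I_e$, such that for all $\theta$*
$$
R_\theta(Y)\ge\min\Big\{3n,\ \min_{v\text{ admissible}}\sum_e\sum_{k\in I_e}h(k+v_e-y_{e,k})\Big\}-o(n). \tag{8}
$$
*The $y_{e,k}$ are the abscissas of distinct members of $Y$, each within $s/2$ of the horizontal part of road $e$. The error terms are uniform in $Y$ and $\theta$.*

*Proof.* Call an assignment *cheap* if it costs less than $3n$. A cheap assignment is a bijection, and it moves each point by less than $(3n)^{1/p}<s/2$. If no realization of any $X_\theta$ has a cheap assignment to $Y$, the first alternative holds. Assume that one does.

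*Indexing.* Call a point *left*, *middle* or *right* according to whether its abscissa is at most $s$, lies in $(s,n-s)$, or is at least $n-s$. Each middle point of $Y$ is within $s/2$ of the horizontal part of exactly one road.

Let $\ell$ be the number of left points of $Y$, and choose integers $a_e$ with $\sum_ea_e=\ell-qJ$. List the abscissas of the middle points on road $e$ in increasing order as $y_{e,a_e},y_{e,a_e+1},\dots$ Put
$$I_e=\{k:y_{e,k}\in[2s,n-2s]\}.$$
The existence of one cheap assignment gives $|I_e|=n+O(s)$.

*Conservation.* Fix $\theta$ and a realization with a cheap assignment. Let group $e$ consist of the pairs containing a middle point on road $e$. The groups are disjoint. Every other pair has two left points or two right points.

Replace each point by its abscissa, clipped to $[s,n-s]$, and re-pair each group in increasing order. Neither step increases the cost, so all distances remain below $s/2$.

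Let $\alpha_e$ be the index of the first middle target on road $e$. This road carries $\alpha_e+J$ left targets. Let $d_e$ be the number of left points of $Y$ in group $e$, minus the number of left targets in that group. Counting all left points gives
$$\sum_ed_e=\ell-\sum_e(\alpha_e+J).$$

For $k\in I_e$, the new partner of $y_{e,k}$ is a middle target. Comparing ranks shows that its index is $k+j_e$, where $j_e=d_e+\alpha_e-a_e$. Thus $\sum_ej_e=0$, and $\theta+j$ is admissible. The cost is at least $\sum_eS_e(j_e)$, where

$$
S_e(j)=\sum_{k\in I_e}\psi(k+j+\theta_e+u_{e,k+j}-y_{e,k}).
$$

*Fluctuations.* The distance bound at one fixed $k\in I_e$ confines $j_e$ to a deterministic set of $O(s)$ integers. For each fixed $j$, the terms of $S_e(j)$ are independent and have bounded variance, because $\psi$ is Lipschitz. Over that set of integers,

$$
\mathbb E\max_j|S_e(j)-\mathbb ES_e(j)|\le\Big(\sum_j\operatorname{Var}S_e(j)\Big)^{1/2}=O(\sqrt{sn})=o(n).
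$$

A realization without a cheap assignment costs at least $3n$. Taking expectations gives (8). ∎

### B.2 Proof of Theorem 2

The upper bounds follow from Theorem 1.

For the road examples, take $u$ uniform on the midpoints of the $m$ equal subintervals of $[-\frac12,\frac12]$, with $m\ge2$, and take $\theta\in\frac1m\mathbb Z^q$. In the parameter $t$, the intensity of road $e$ puts mass $1/m$ on each point of a fixed grid inside the interval
$$[-J-\tfrac12+\theta_e,\ n+J+\tfrac12+\theta_e].$$
The shift $\theta_e$ therefore only transfers mass $\theta_e$ from $(0,0)$ to $(n,0)$. Since $\sum_e\theta_e=0$, *all these laws have the same intensity*, and a readout returns the same $Y$ for all of them.

The first alternative of Lemma 2 exceeds the risk bounds needed below, so assume the second. Let $t_e$ be the average of $y_{e,k}-k$ over $I_e$. By Jensen's inequality, the double sum in (8) is at least

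$$
(n-O(s))\sum_eh(v_e-t_e). \tag{9}
$$

**Two roads.** Take $q=2$ and $\theta=(\vartheta,-\vartheta)$. An admissible vector has $v_1=-v_0$, so

$$
h(v_0-t_0)+h(v_1-t_1)\ge2h\big(v_0-\tfrac{t_0-t_1}2\big).
$$

Choose $\vartheta\in\{0,\frac1m,\dots,\frac{m-1}m\}$ such that $\vartheta-\frac{t_0-t_1}2$ is at distance at least $\frac12-\frac1{2m}$ from $\mathbb Z$. Letting $n\to\infty$ in (7)–(9) gives

$$
\Gamma_p^p\ \ge\ \frac{h(\frac12-\frac1{2m})}{h(0)}\ \xrightarrow[m\to\infty]{}\ \frac{\int_0^1t^p\,dt}{\int_{-1/2}^{1/2}|t|^p\,dt}=2^p.
$$

**Three roads.** Take $q=3$ and $m=2$, so that $u=\pm\frac14$. Use the four vectors

$$
\theta\in\{(0,0,0),\ (\tfrac12,-\tfrac12,0),\ (\tfrac12,0,-\tfrac12),\ (0,\tfrac12,-\tfrac12)\}.
$$

Suppose that each has an admissible $v$ with $|v_e-t_e|<\frac12$ for all $e$. The interval $(t_e-\frac12,t_e+\frac12)$ then contains a unique integer $i_e$. It also contains a unique point of $\mathbb Z+\frac12$, which we write as $i_e+\varepsilon_e/2$ with $\varepsilon_e=\pm1$. Admissibility gives $\sum_ei_e=0$, and then $\varepsilon_e+\varepsilon_{e'}=0$ for all three pairs $e\ne e'$. This is impossible.

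Hence, for one of the four vectors, every admissible $v$ has $|v_e-t_e|\ge\frac12$ for some $e$. It follows that

$$
\Gamma_p^p\ge\frac{2h(0)+h(\frac12)}{3h(0)}=\frac{3^p+5}6.
$$

**One site.** This example applies to every $p\ge1$. Put all targets at one point, and let $\epsilon=1/(2k+2)$.

- Under $P_+$, their number is $k+1$ with probability $1-\epsilon$, and $0$ otherwise.
- Under $P_-$, their number is $k$ with probability $1-\epsilon$, and $2k+1$ otherwise.

Both means equal $k+\frac12$, and both Bayes risks are at most $c^p/4$. Recall that $T(X,Y)\ge\frac{c^p}2\big||X|-|Y|\big|$. Use $P_+$ if $|Y|\le k$, and $P_-$ otherwise. In either case the risk is at least
$$\tfrac{c^p}2(1-\epsilon+\epsilon k)=\tfrac{c^p}2\big(\tfrac32-2\epsilon\big).$$
Letting $k\to\infty$ gives $\Gamma_p^p\ge3$. For $p=1$, this implies the other two lower bounds in (4).

**Higher moments.** Each example above is a finite family of laws $P_i$ with a common intensity. Each law has bounded counts on a common finite set $S$ of sites, so we regard it as a law on $\mathbb Z_+^S$. Fix such a family and $r\ge2$.

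For a large integer $H$, let $G$ be uniform on the grid $\{0,H,\dots,rH\}^S$. By Lagrange interpolation, there is a signed measure $\zeta_i$ on this grid such that

$$
\int f\,d\zeta_i=\mathbb E_{P_1}f-\mathbb E_{P_i}f
$$

for every polynomial $f$ of degree at most $r$ in each variable. Its weights are obtained by taking $f=f_0(\cdot/H)$, where $f_0$ is a Lagrange polynomial of $\{0,\dots,r\}^S$. The right side vanishes for affine $f$, so the weights are $O(H^{-2})$ and sum to zero.

For large $H$, therefore,

$$
P_i'=(1-H^{-3/2})(P_i+\zeta_i)+H^{-3/2}G
$$

is a probability law with $P_i'\ge(1-H^{-3/2})P_i$. Its moments up to order $r$ do not depend on $i$.

The risk of every report is at least $1-H^{-3/2}$ times its former value. The risk of the former Bayes report rises by at most $O(H^{-3/2}\cdot H)$. Letting $H\to\infty$ preserves each lower bound. ∎

### B.3 Sharpness in Theorem 1

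Take $p=q=2$, $\theta=0$ and $u=\pm(\frac14+\eta)$, where $0<\eta<\frac14$. Put $b=\frac14-\eta$. Along each horizontal part, $\mu$ has atoms of mass $\frac12$, with gaps alternating between $2b$ and $1-2b$. The short gaps are centered on $\mathbb Z+\frac12$.

Pair the atoms of each road across the short gaps. Pair the two leftover atoms at $(0,0)$ with each other, and likewise those at $(n,0)$. This shows that any balanced report satisfies
$$T(\mu,\hat Y)\le2nb^2+O(s).$$

Apply Lemma 2 to $\hat Y$. As before, we may assume the second alternative. Let $f(y)$ be the mean squared distance from $y$ to the two nearest points of $\mathbb Z\pm(\frac14+\eta)$. This function is continuous and periodic. It satisfies $f\ge b^2$, with equality only on $\mathbb Z+\frac12$.

The report point with abscissa $y_{e,k}$ contributes at least $f(y_{e,k})$ to $T(\mu,\hat Y)$. Indeed, each nearby atom supplies at most half of its unit capacity. Atoms off its horizontal part are at distance at least $s/2$, and unfilled capacity costs $c^2/2$ per unit. Therefore

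$$
\sum_e\sum_{k\in I_e}\big(f(y_{e,k})-b^2\big)=O(s).
$$

For every $\delta>0$, all but $o(n)$ of the $y_{e,k}$ thus lie within $\delta$ of $\mathbb Z+\frac12$. Admissible vectors for $\theta=0$ are integral, so (8) gives $R_0(\hat Y)\ge2nh(\frac12)-o(n)$. By (7), the squared price is at least

$$
\frac{h(\frac12)}{h(0)}=1+\frac{1/4}{(1/4+\eta)^2}.
$$

This tends to $5$ as $\eta\to0$. ∎

## Appendix C. Proof of Theorem 3

Condition on the measurements. Let $P$ be the posterior of $X\cap\mathcal C_w$, with intensity $\mu$ and Bayes report $Y^*$. Let $\nu$ have density $\max(\Phi,0)$ on $\mathcal C_w$. Let $S\subset\mathcal C_w$ be the set of points within $c$ of a tile boundary. Its area is at most $4cw^2/B$.

Take an optimal plan from $\nu$ to $Y^*$, and delete all transport that leaves its tile. By (T3), the deleted mass is at most $\nu(S)$. The remainder splits into plans within the tiles. Optimality on each tile and subadditivity give

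$$
T(\nu,\hat Y)\le T(\nu,Y^*)+c^2\nu(S).
$$

By Lemma 1 and (T1),

$$
R_P(\hat Y)\le R_P^*+4T(\nu,Y^*)+2c^2\nu(S). \tag{10}
$$

Adding independent Gaussian noise of width $\sigma$ to the source of a plan raises its cost by $2\sigma^2$ per unit of transported mass. With (T2) and (T4), this yields

$$
T(\nu,Y^*)\le R_P^*+2\sigma^2|\mu|+\tfrac{c^2}2\|\nu-g_\sigma*\mu\|. \tag{11}
$$

Let $\bar U\ge0$ be the conditional mean of $U$. Then $\mathbb E\int_{\mathcal C_w}|\Phi-\bar U|^2=w^2\mathcal E$, and the Cauchy–Schwarz inequality gives

$$
\mathbb E\int_{\mathcal C_w}|\max(\Phi,0)-\bar U|\le w^2\sqrt{\mathcal E}.
$$

The densities $\bar U\mathbf 1_{\mathcal C_w}$ and $g_\sigma*\mu$ differ only by pulse mass that enters or leaves the window. By Assumption 1, each of these two masses has expectation at most $2\lambda w\sigma$. Also, $\mathbb E\bar U=\lambda$ everywhere. Hence

$$
\mathbb E\|\nu-g_\sigma*\mu\|\le w^2\sqrt{\mathcal E}+4\lambda w\sigma,\qquad
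\mathbb E\,\nu(S)\le w^2\sqrt{\mathcal E}+\frac{4\lambda cw^2}B.
$$

Insert (11) into (10) and take expectations. Using $\mathbb E|\mu|=\lambda w^2$, $\mathbb ER_P^*=w^2\mathcal R^*$ and $w\ge B$ gives (5). ∎
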